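# The Cost of Learning Symbolic NetKAT Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symbolic NetKAT automaton can describe a network with $n$-bit packets in size $s$ polynomial in $n$. Moeller et al. gave an active learning algorithm for these automata and left its complexity open. We prove tight bounds for the learning problem itself, charging a learner only for the number of its queries and the size of its conjectures. For unicast networks the optimal cost is $2^{\Theta(\sqrt{n\log s})}$, and conjectures of polynomial size force $2^{\Omega(n)}$ queries. For general networks, a learner that keeps its number of states minimal pays $2^{\Omega(n)}$, so enumerating packets is optimal for such learners up to a polynomial. With traceroute observations, their optimal cost falls to $2^{\Theta(\sqrt{n\log s})}$. All lower bounds are unconditional. They hold for two-state targets and for randomized learners with unlimited computing power.

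## 1 Introduction

Active automata learning owes much of its success to a guarantee. Angluin's $L^\star$ algorithm [2] identifies a DFA with polynomially many queries, and it never proposes an automaton larger than its target. Polynomial bounds are also known for ordered binary decision diagrams [12] and for symbolic automata with efficiently learnable labels [6].

Moeller, Ferreira, Lu, Foster, and Silva [18] brought active learning to NetKAT [1], a language for describing packet forwarding. Their first automaton learner keeps a table for each of the $2^n$ packets. Their second, $\mathsf{NKL}^\star$, produces *symbolic* NetKAT automata (SNKAs), whose transitions are decision diagrams [19]. Its purpose is to pay for the size of the symbolic automaton instead of the size of the packet space. They prove that it terminates and leave its query complexity open. As routes to better performance, they propose symbolic packet tables and heuristics for merging states.

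An SNKA is a finite automaton labeled by decision diagrams, so one might expect the guarantees for these two models to combine. The obstacle is the packet carried from one transition to the next. It lets a network pass one header through many diagrams, and so behave like a randomized test with a tiny error probability. Almost all such networks answer any given query in the same way, yet the language of these common answers may have no small automaton. A learner then cannot conjecture that language, and every other conjecture earns an uninformative counterexample.

We define the *cost* of a learner as the larger of its number of queries and the size of its largest conjecture. Cost is a lower bound on running time. Our contributions are as follows, with parameter ranges given in the theorems.

- **A lower bound for every learner.** Learning unicast networks of size $s$ with $Q$ queries and conjectures of size $S$ requires $\log Q\cdot\log S=\Omega(n\log(s/n))$. Hence no SNKA learner runs in polynomial time (Section 3).
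- **A matching learner.** A learner that conjectures majority votes of automata attains this tradeoff for $s\ge n^{1+\Omega(1)}$. The optimal cost is $2^{\Theta(\sqrt{n\log s})}$ (Section 4).
- **Optimality of enumeration for learners with few states.** On general networks, conjectures with a bounded number of states force cost $2^{\Omega(n)}$. This covers $\mathsf{NKL}^\star$ under any merging heuristic and any representation of its tables (Section 5).
- **The value of traceroute.** If partial paths are visible, the optimal cost with a bounded number of states is $2^{\Theta(\sqrt{n\log s})}$, even for multipath networks (Section 6).

Proofs not given in the text appear in Appendix A.

## 2 Background on Symbolic NetKAT Automata

We recall the model of [18, 19]. Fix ordered fields $f_1<\dots<f_k$ and a finite set $V$ of at least two values. The set of packets is $\mathsf{Pk}=V^k$. Logarithms are to base 2.

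### 2.1 Symbolic Packet Programs

A *symbolic packet program* (SPP) is a node of a directed acyclic graph with leaves $\top$ and $\bot$. An inner node has a field $f$, a two-level map $\mathsf{br}$, a map $\mathsf{mu}$, and a default child $\mathsf{df}$. Fields increase along edges. On a packet pair $(\alpha,\beta)$ with $\alpha.f=u$ and $\beta.f=v$, the next node is:

- $\mathsf{br}[u][v]$ if $u$ is a key of $\mathsf{br}$, where a missing entry means $\bot$;
- otherwise $\mathsf{mu}[v]$ if $v$ is a key of $\mathsf{mu}$;
- otherwise $\mathsf{df}$ if $u=v$, and $\bot$ if $u\ne v$.

The SPP *accepts* the pair if this path ends in $\top$ and $\alpha.f=\beta.f$ for every field $f$ that the path skips.

Let $I$ be an interval of fields. The *entry node* of a path is its first node that is a leaf or has a field in or after $I$. The *exit node* is its first node that is a leaf or has a field after $I$. The exit node is determined by the entry node and the values of the pair on $I$.

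**Lemma 2.1 (Splicing).** *Let $p,p'$ be SPPs in one graph.*

*(a) Suppose two pairs agree outside $I$, and neither pair modifies a field of $I$. If they have the same exit node in $p$, then $p$ accepts both or neither.*

*(b) Suppose $p$ accepts $(\alpha,\beta)$ and $p'$ accepts $(\alpha',\beta')$, with the same entry node and the same exit node. Then $p$ accepts the pair equal to $(\alpha',\beta')$ on $I$ and to $(\alpha,\beta)$ elsewhere.*

The *size* of a graph is its number of nodes and keys, counting both leaves.

**Lemma 2.2 (Products).** *Let $p_1,\dots,p_j$ be SPPs of size at most $s$, and let $\varphi$ be a Boolean function with $\varphi(0,\dots,0)=0$. Then $\varphi(p_1,\dots,p_j)$ has an SPP of size $s^{O(j)}$.*

### 2.2 Automata and Networks

A *trace* is a sequence $\alpha_0\cdots\alpha_\ell$ of packets with $\ell\ge1$. We omit the $\mathsf{dup}$ separators. An *SNKA* has finitely many states, a start state $\sigma_0$, transition SPPs $\delta(\sigma,\sigma')$, and observation SPPs $\varepsilon(\sigma)$. The transitions leaving a state are pairwise disjoint. The automaton follows one transition for each pair $(\alpha_{i-1},\alpha_i)$ with $i<\ell$, and drops the trace if none applies. It accepts if the observation of the state reached accepts $(\alpha_{\ell-1},\alpha_\ell)$.

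The *size* $|M|$ counts the states, the transitions other than $\bot$, and the shared graph holding the labels. We write $\|M\|$ for the size when that graph also holds $\mathsf{dom}(\sigma)=\bigcup_{\sigma'}\delta(\sigma,\sigma')$ for every state $\sigma$. Conjectures are always measured by $|M|$.

A *network* is an expression $p_i\cdot(p\cdot\mathsf{dup})^\star\cdot p_f$, with ingress predicate $p_i$, transfer relation $p$, and egress predicate $p_f$. Its traces are the sequences $\alpha_0\cdots\alpha_j\alpha_j$ that start in $p_i$, make $j\ge0$ hops in $p$, and end in $p_f$. It has the two-state automaton
$$\delta(\sigma_0,\sigma_1)=p_i\cdot p,\qquad \delta(\sigma_1,\sigma_1)=p,\qquad \varepsilon(\sigma_0)=p_i\cdot p_f,\qquad \varepsilon(\sigma_1)=p_f .$$
The size of the network is the size of this automaton, for which $\|M\|=|M|$. A network is *unicast* if at most one of its traces starts with any given packet.

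### 2.3 The Teacher

We use the teacher of [18]. A membership query asks whether the target accepts a trace. An equivalence query submits an SNKA. The teacher either confirms it or returns a trace on which it differs from the target.

**Definition 2.3.** A *$(Q,S)$-learner* for a class of targets makes at most $Q$ queries and conjectures only automata of size at most $S$. For every target in the class and every teacher, it has a conjecture confirmed with probability at least $1/2$. Its *cost* is $\max(Q,S)$.

The learner knows the class, and its computation is free. We may assume that it halts rather than exceed any of its bounds.

## 3 A Lower Bound for Symbolic Learning

### 3.1 Decoys

All of our lower bounds use a language that looks like a target but cannot be conjectured.

**Definition 3.1.** A language $L_0$ is an *$\eta$-decoy* for a class if there is a distribution on the class under which, for every trace $w$, the target disagrees with $L_0$ on $w$ with probability at most $\eta$.

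The next lemma is a probabilistic form of a standard adversary argument [3, 14].

**Lemma 3.2.** *Suppose a class has an $\eta$-decoy $L_0$, and no automaton that a $(Q,S)$-learner may conjecture has language $L_0$. Then $Q\ge 1/(2\eta)$.*

### 3.2 Checksum Networks

Let $q$ be a prime, let $d\ge40$ be a multiple of 8, and let $1\le m<d$. We first need a good cyclic redundancy check.

**Lemma 3.3.** *There is a monic irreducible $g\in\mathbb F_q[X]$ of degree $d$ whose nonzero multiples of degree less than $2d$ all have more than $d/8$ nonzero coefficients.*

Take $V=\mathbb F_q$. A packet is the coefficient vector of a polynomial of degree at most $2d+m$, so there are at most $3d$ fields. Each linear functional $\lambda:\mathbb F_q[X]/(g)\to\mathbb F_q$ defines a *checksum network*:

- The ingress packets are the monic polynomials of degree $2d$.
- A hop sends $x$ to $Xx$ if $\deg x<2d+m$ and $\lambda(x\bmod g)=0$. Otherwise it drops $x$.
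- The egress packets are the monic polynomials of degree $2d+m$.

The only possible trace from an ingress packet $x$ is
$$\tau(x)=x,\ Xx,\ \dots,\ X^mx,\ X^mx,$$
so these networks are unicast. Let $L_0$ consist of the traces $\tau(x)$ with $g\mid x$.

**Lemma 3.4.** *Checksum networks have size at most $c_0dq^3$ for an absolute constant $c_0\ge1$, and $L_0$ is a $q^{-m}$-decoy for them.*

Each hop thus divides the error of the divisibility test by $q$. The next lemma says that removing the error altogether is expensive.

**Lemma 3.5.** *Every SNKA with language $L_0$ has size at least $q^{d/(16(m+1))}$. This remains true if the automaton may be nondeterministic and may choose its own field order.*

### 3.3 The Tradeoff

**Theorem 3.6.** *There is a constant $C$ with the following property. Whenever $Cn\le s\le S\le2^{n/C}$, there is a packet space with $|\mathsf{Pk}|\le2^n$ on which every $(Q,S)$-learner for unicast networks of size at most $s$ satisfies*
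$$\log Q\cdot\log S\ \ge\ \frac{n\log(s/n)}{C}.$$

*Proof.* Take $C$ large. Let $q$ be the largest prime with $c_0nq^3\le s$. Bertrand's postulate gives $q\ge(s/n)^{1/4}$. Let $d$ be the largest multiple of 8 with $3d\log q\le n$. Since $\log q\le n/C$, we have $d\ge n/(4\log q)\ge40$. Let $m=\lfloor n/(200\log S)\rfloor$, so that $2\le m<d$.

The checksum networks with these parameters have $|\mathsf{Pk}|\le q^{3d}\le2^n$ and size at most $s$. Moreover,
$$16(m+1)\log S\le32m\log S<n/4\le d\log q .$$
By Lemma 3.5, no conjecture has language $L_0$. Lemmas 3.2 and 3.4 give $Q\ge q^m/2\ge q^{m/2}$. Therefore $\log Q\ge n\log(s/n)/(3200\log S)$. ∎

Taking $s=Cn$ shows that every SNKA learner has cost $2^{\Omega(\sqrt s)}$.

## 4 Learning with Majority Automata

We now match Theorem 3.6. The method of voting among a few consistent candidates comes from [7, 13]. Here it needs two ingredients: a size bound for votes of SNKAs, and a sampling bound that depends only on the number of accepted traces.

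### 4.1 Majority Automata

**Lemma 4.1.** *If $\|M_i\|\le s$ for $1\le i\le2t+1$, then some SNKA of size $s^{O(t)}$ accepts exactly the traces accepted by a majority of the $M_i$.*

The next lemma says that a small vote can avoid ever siding with a tiny minority.

**Lemma 4.2.** *Let $\mathcal C$ be a finite nonempty list of sets, each with at most $N$ elements, where $N\ge1$. Let $t\ge1$ be an integer and put $\eta=N^{-1/t}/5$. There are $2t+1$ members of $\mathcal C$, possibly repeated, whose majority $H$ has the following property: on every element, at least an $\eta$ fraction of $\mathcal C$ agrees with $H$.*

### 4.2 The Majority Learning Algorithm

The learner is given $s$, $N$, and $t$. It makes no membership queries.

```
C ← all SNKAs M with ‖M‖ ≤ s that accept at most N traces
loop
    choose 2t+1 members of C as in Lemma 4.2
    H ← their majority automaton
    if the teacher confirms H then return H
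    w ← the counterexample
    remove from C every automaton that agrees with H on w
```

### 4.3 Correctness and Optimality of the Majority Learner

**Theorem 4.3.** *For every integer $t\ge1$, the SNKAs with $\|M\|\le s$ that accept at most $N$ traces have a deterministic learner with*
$$S=s^{O(t)},\qquad Q=O\big(N^{1/t}\,s\log(s|\mathsf{Pk}|)\big).$$

*Proof.* Lemma 4.1 bounds $S$. A candidate is described by $O(s)$ names of states, nodes, fields, and values, so initially $\log|\mathcal C|=O(s\log(s|\mathsf{Pk}|))$. Each counterexample removes at least an $\eta$ fraction of the candidates and never removes the target. Hence at most $\eta^{-1}\ln|\mathcal C|$ conjectures fail. ∎

*Remark.* The proof also covers infinite languages when counterexamples have at most $\ell$ packets. Apply Lemma 4.2 to the accepted traces of that length or less, so that $N\le2|\mathsf{Pk}|^\ell$.

A unicast network has $N\le|\mathsf{Pk}|$, and the two bounds meet.

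**Corollary 4.4.** *Fix $\gamma>0$, and let $n^{1+\gamma}\le s\le2^{n/C}$ for a large constant $C$. Consider either the unicast networks of size at most $s$, or all SNKAs with $\|M\|\le s$ that accept at most $2^n$ traces. In the worst case over packet spaces with $|\mathsf{Pk}|\le2^n$:*

*(a) For $C\le t\le n/(C\log s)$, the optimal number of queries with conjectures of size $s^t$ is $2^{\Theta(n/t)}$.*

*(b) The optimal cost is $2^{\Theta(\sqrt{n\log s})}$.*

## 5 Learning with Few States

The majority learner uses many states to learn a two-state target. Learners in the style of $L^\star$ create a state only when the evidence requires it. We show that on multipath networks such learners cannot improve on enumeration by more than a polynomial, however large their SPPs are.

### 5.1 Two-Register Networks

Fix a bound $r$ on the number of states in a conjecture. Put $\rho=(r+1)^r$, and let $D$ be a set of size $4^\rho$. Let $d$ be a power of two and put $m=d^3|D|^2$. The values are $0$, $1$, a blank, the elements of $D$, and the permutations of $D$. The fields come in the order
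$$\mathsf{clock},\ \mathsf{perm},\ \mathsf{hint}_1,\ \mathsf{array}_1,\ \mathsf{ptr}_1,\ \mathsf{hint}_2,\ \mathsf{array}_2,\ \mathsf{ptr}_2 .$$
Each array has $d$ fields with entries in $D$. A pointer is an array index, and a hint is blank or a pair of indices. The clock and the indices are written in binary, so $\log|\mathsf{Pk}|=\Theta(d)$. *Register $i$* is the pair $(\mathsf{array}_i,\mathsf{ptr}_i)$, and its *content* is $\mathsf{array}_i[\mathsf{ptr}_i]$.

Ingress packets have clock $0$, arbitrary registers, and blanks elsewhere. Every hop increments the clock. Egress packets have clock $4m$ and go no further. The *base network* runs $m$ rounds of four hops:

1. Write any permutation $\pi$ to $\mathsf{perm}$. If register 1 has content $a$, replace it by any register with content $\pi(a)$. Write its old and new pointers to $\mathsf{hint}_1$.
2. Blank $\mathsf{hint}_1$.
3. Rewrite register 2 in the same way, using the stored $\pi$ and $\mathsf{hint}_2$.
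4. Blank $\mathsf{hint}_2$ and $\mathsf{perm}$.

A trace of the base network is *good* if the two contents start equal, and *bad* otherwise. In a good trace they are equal at the start of every round. In a bad trace they differ at the start of every round.

A *two-register network* adds one filtering rule to the first hop of each round. The rule specifies two pointers and two distinct contents, and drops the packets whose registers match them.

**Lemma 5.1.** *Two-register networks have size $d^{O(1)}$, and the set of good traces is an $e^{-d}$-decoy for them.*

### 5.2 Locks

Each pointer comes after its array. A small SPP therefore cannot reliably read a content unless the hint is present, and the two hints are never present in the same hop.

To use this, define a *lock* to be a pointer $u$ together with arrays $(x^a)_{a\in D}$ such that $x^a[u]=a$. Suppose a lock $\Lambda^i_j$ has been chosen for each register $i$ and each $0\le j\le m$. A trace of the base network is *standard* if register $i$, after $j$ rewrites, always stores its content using $\Lambda^i_j$. A standard trace is determined by its initial contents and its $m$ permutations.

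**Lemma 5.2.** *Put $E=3r^2|D|\cdot|D|!$. Let $H$ have at most $r$ states and size less than $(|D|/(|D|-1))^{d/E}$. The locks can be chosen so that, on standard traces:*

*(a) Hops 1 and 2 of round $j$ act on the states of $H$ by a partial map $h_{j,\pi}(a)$. It depends only on $j$, the round's permutation $\pi$, and the content $a$ of register 1 at the start of the round.*

*(b) The action of hops 3 and 4, and the final observation, do not depend on the content of register 1.*

There are at most $\rho$ partial maps on the states. The next lemma uses Ramsey's theorem to find two contents that produce the same map in every round, however many rounds there are.

**Lemma 5.3.** *For each $1\le j\le m$ and each permutation $\pi$ of $D$, let $h_{j,\pi}$ be a function on $D$ with at most $\rho$ values. There are $a_0\ne b_0$ and permutations $\pi_1,\dots,\pi_m$ such that, with $a_j=\pi_j(a_{j-1})$ and $b_j=\pi_j(b_{j-1})$,*
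$$h_{j,\pi_j}(a_{j-1})=h_{j,\pi_j}(b_{j-1})\qquad\text{for all }1\le j\le m .$$

### 5.3 Optimality of Enumeration

**Theorem 5.4.** *For every $r$ there is $c>0$ such that, for all large $n$, some class of networks of size $n^{O(1)}$ with $|\mathsf{Pk}|\le2^n$ has the following property. Every learner whose conjectures have at most $r$ states has cost at least $2^{cn}$.*

*Proof.* Take the two-register networks with $d=\Theta(n)$. Let $H$ satisfy the hypotheses of Lemma 5.2 and accept every good trace. Apply Lemma 5.3 to its maps $h_{j,\pi}$. Consider the standard traces with permutations $\pi_1,\dots,\pi_m$ and initial contents $(a_0,b_0)$ and $(b_0,b_0)$.

Suppose $H$ is in the same state on both traces at the start of round $j$. By Lemmas 5.2(a) and 5.3, the states agree after hop 2. The traces differ only in register 1, so by Lemma 5.2(b) the states also agree after hop 4. By induction they agree at the end, and so do the final observations.

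The second trace is good, so $H$ accepts the first, which is bad. Hence no such $H$ has the decoy as its language. By Lemmas 3.2 and 5.1, either $S\ge(|D|/(|D|-1))^{d/E}$ or $Q\ge e^d/2$. ∎

The constant $c$ obtained this way is extremely small. The form of the bound is nevertheless optimal for $r\ge2$. Consider the learner that conjectures a two-state automaton whose four labels contain just the packet pairs used by past counterexamples. Every counterexample is then positive and adds a pair, so the cost is $|\mathsf{Pk}|^{O(1)}$.

**Corollary 5.5.** *On networks of size $(\log|\mathsf{Pk}|)^{O(1)}$, the worst-case cost of $\mathsf{NKL}^\star$ is $|\mathsf{Pk}|^{\Omega(1)}$. This holds however it chooses its state-merging map, stores its tables, or generalizes evidence to SPPs.*

*Proof.* The number of states in its conjecture is the largest number of distinct rows in a packet table [18, §6.4]. Two prefixes ending in the same packet have equal rows if they take the target to the same state, or if both are dropped. On a network there are therefore at most three states. Apply Theorem 5.4 with $r=3$. ∎

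## 6 Practical Concerns

We next consider how the bounds depend on the teacher.

*Traceroute.* The networks above do not reveal where a packet was dropped. Call a network *transparent* if $p_f=\top$, so that every partial path gives a trace. This models a teacher with access to traceroute.

**Theorem 6.1.**

*(a) For every integer $t\ge1$, transparent networks of size at most $s$ have a deterministic learner with two-state conjectures, $S=s^{O(t)}$, and $Q=O(|\mathsf{Pk}|^{2/t}s\log^2(s|\mathsf{Pk}|))$.*

*(b) For every $r$, Theorem 3.6 holds for transparent networks and conjectures with at most $r$ states, with $C$ depending on $r$.*

For fixed $r\ge2$, the calculation in Corollary 4.4 again gives optimal cost $2^{\Theta(\sqrt{n\log s})}$. Compared with Theorem 5.4, traceroute gives a superpolynomial saving, though the cost is still not polynomial.

*Packet injection.* Moeller et al. also discuss an oracle that takes a packet and returns the traces it produces. On a checksum network, such a query on $x$ amounts to one membership query on $\tau(x)$. Theorem 3.6 therefore holds with this oracle too.

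*Counterexamples.* In each construction, a conjecture differs from the decoy on a trace of length polynomial in $n$. Allowing polynomial dependence on counterexample length thus does not avoid the lower bounds. They do rely on the teacher's freedom to choose counterexamples. If counterexamples are drawn from a known distribution, a finite class $\mathcal C$ can be learned with $O(\log|\mathcal C|)$ expected queries [4].

## 7 Related Work

**Learning NetKAT.** The learning problem and $\mathsf{NKL}^\star$ are due to Moeller et al. [18], and SPPs were introduced in KATch [19]. The hardness result of [18] concerns finding a smallest SPP consistent with given examples. It does not limit learners that use membership queries or larger conjectures.

**Query complexity and conjecture size.** Lemma 3.2 follows Angluin's approximate fingerprints [3] and the certificates of Hellerstein et al. [14]; see also [8]. The closest earlier result is the tradeoff between the number and size of conjectures for DNF, due to Hellerstein, Kletenik, Sellie, and Servedio [13]. Lemma 4.2 adapts their voting argument, which builds on [7]. Their lower bound allows only equivalence queries, while ours also allow membership queries. This matters because membership queries are what make DFAs polynomially learnable [2, 3].

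**Hardness for succinct automata.** Angluin and Kharitonov [5] prove that intersections of DFAs are hard to predict under cryptographic assumptions. Results of that kind apply to any efficiently evaluable conjecture, but they are conditional and concern running time. Fisman, Frenkel, and Zilles [11] give negative results for symbolic automata in which the labels are already hard to learn. Over a fixed value set, an SPP is an ordered decision diagram up to polynomial factors, and such diagrams are learnable [12].

**Codes and communication.** Lemma 3.3 is the classical argument that shortened cyclic codes are good [15]. Lemma 3.5 extends a trellis argument [17] to several passes. The gap between exact and randomized equality testing, and the difficulty of reading an array before its index, are standard [16]. The alternating rewrites of Section 5 were suggested by the refreshing of shares in leakage-resilient storage [9].

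## 8 Conclusion

We determined the cost of learning symbolic NetKAT automata, up to constants in the exponent, in three settings. No learner is polynomial in the symbolic size, and learners with minimal state sets cannot escape the packet space in the worst case. Extra states for unicast networks, or traceroute for arbitrary networks, bring the cost for polynomial-size targets down to $|\mathsf{Pk}|^{o(1)}$.

Our voting learners search through all candidates, so their bounds concern queries and conjectures and give no comparable bound on running time. We also leave open the cost for multipath networks of polynomial size when conjectures may have any number of states. It lies between $2^{\Omega(\sqrt{n\log n})}$ and $2^{O(n)}$.

## References

[1] C. J. Anderson, N. Foster, A. Guha, J.-B. Jeannin, D. Kozen, C. Schlesinger, and D. Walker. NetKAT: Semantic foundations for networks. POPL, 2014.

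[2] D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation* 75, 1987.

[3] D. Angluin. Negative results for equivalence queries. *Machine Learning* 5, 1990.

[4] D. Angluin and T. Dohrn. The power of random counterexamples. ALT, 2017.

[5] D. Angluin and M. Kharitonov. When won't membership queries help? *JCSS* 50, 1995.

[6] G. Argyros and L. D'Antoni. The learnability of symbolic automata. CAV, 2018.

[7] N. Bshouty, R. Cleve, R. Gavaldà, S. Kannan, and C. Tamon. Oracles and queries that are sufficient for exact learning. *JCSS* 52, 1996.

[8] H. Chase and J. Freitag. Bounds in query learning. COLT, 2020. arXiv:1904.10122.

[9] Y. Dodis, A. Lewko, B. Waters, and D. Wichs. Storing secrets on continually leaky devices. FOCS, 2011.

[10] P. Erdős and G. Szekeres. A combinatorial problem in geometry. *Compositio Mathematica* 2, 1935.

[11] D. Fisman, H. Frenkel, and S. Zilles. Inferring symbolic automata. *LMCS* 19, 2023. arXiv:2112.14252.

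[12] R. Gavaldà and D. Guijarro. Learning ordered binary decision diagrams. ALT, 1995.

[13] L. Hellerstein, D. Kletenik, L. Sellie, and R. Servedio. Tight bounds on proper equivalence query learning of DNF. COLT, 2012. arXiv:1111.1124.

[14] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, and D. Wilkins. How many queries are needed to learn? *JACM* 43, 1996.

[15] T. Kasami. An upper bound on $k/n$ for affine-invariant codes with fixed $d/n$. *IEEE Trans. Inf. Theory* 15, 1969.

[16] E. Kushilevitz and N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.

[17] A. Lafourcade and A. Vardy. Asymptotically good codes have infinite trellis complexity. *IEEE Trans. Inf. Theory* 41, 1995.

[18] M. Moeller, T. Ferreira, T. Lu, N. Foster, and A. Silva. Active learning of symbolic NetKAT automata. *PACMPL* 9 (PLDI), Article 192, 2025.

[19] M. Moeller, J. Jacobs, O. Savary Belanger, D. Darais, C. Schlesinger, S. Smolka, N. Foster, and A. Silva. KATch: A fast symbolic verifier for NetKAT. *PACMPL* 8 (PLDI), Article 224, 2024.

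## A Omitted Proofs

### A.1 SPP Properties

*Proof of Lemma 2.1.* (a) The two paths coincide up to the entry node and from the exit node onward. They therefore end at the same leaf and skip the same fields outside $I$. Skipped fields inside $I$ are unmodified in both pairs.

(b) The new pair follows the first path to the entry node, the second path to the exit node, and the first path to $\top$. A skipped field inside $I$ is also skipped by the second path. A skipped field outside $I$ is also skipped by the first. In both cases the field is unmodified. ∎

*Proof of Lemma 2.2.* The nodes of the product are $j$-tuples of nodes. A tuple of leaves is replaced by its value under $\varphi$. The field $f$ of any other tuple is the least field of its components. A component that skips $f$ is treated as a node with empty maps and itself as default.

Let $K$ be the set of at most $js$ values that occur as keys of the components at $f$. For $u,v\in K$, let $\mathsf{br}[u][v]$ be the tuple of successors on $(u,v)$. For $v\in K$, let $\mathsf{mu}[v]$ be the tuple of entries $\mathsf{mu}_i[v]$, with $\bot$ for missing entries. Let $\mathsf{df}$ be the tuple of defaults.

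This tracks every component, except when $v\notin K$ and $u\ne v$, or when a field skipped by the product is modified. In those cases all components reject and so does the product, as $\varphi(0,\dots,0)=0$ requires. There are at most $s^j$ nodes, each with $O(j^2s^2)$ keys. ∎

### A.2 The General Lower Bound

*Proof of Lemma 3.2.* For each possible conjecture $H$, fix a shortest trace $w_H$ on which $H$ differs from $L_0$. The teacher returns $w_H$ whenever it is a counterexample, and otherwise gives any valid answer.

Fix the learner's random choices. Simulate it by answering membership queries according to $L_0$ and answering each conjecture $H$ with $w_H$. This simulation involves at most $Q$ traces, and no conjecture is confirmed. If the target agrees with $L_0$ on all of these traces, the real run equals the simulation. A random target is therefore learned with probability at most $Q\eta$. Averaging over the learner's choices gives $Q\eta\ge1/2$. ∎

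*Proof of Lemma 3.3.* The number of polynomials of degree less than $2d$ with at most $d/8$ nonzero coefficients is at most
$$\binom{2d}{d/8}q^{d/8}\le(16e)^{d/8}q^{d/8}\le q^{0.81d}.$$
Each nonzero one has at most one monic irreducible factor of degree $d$. By the standard count, there are at least $q^d/(2d)$ monic irreducibles of degree $d$. For $d\ge40$ we have $q^{0.19d}>2d$, so one of them divides none of these nonzero polynomials. ∎

*Proof of Lemma 3.4.* The SPP for a hop reads the coefficients in order of increasing degree. It remembers the previous input coefficient, which is the next output coefficient. It also remembers the partial sum of the linear form $x\mapsto\lambda(x\bmod g)$. At the end it checks that the top input coefficient and the sum are both zero. This takes $q^2$ nodes per field with $O(q)$ keys each. The ingress and egress conditions only test fields against constants, so the total size is $O(dq^3)$.

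Choose $\lambda$ uniformly. If $g\mid x$, every network accepts $\tau(x)$. If $g\nmid x$, then $x$ is invertible modulo $g$. The residues of $x,Xx,\dots,X^{m-1}x$ are then linearly independent, so $\tau(x)$ is accepted with probability $q^{-m}$. No network accepts a trace of any other form. ∎

*Proof of Lemma 3.5.* Suppose $H$ has size $S$ with $S^{16(m+1)}<q^d$ and accepts all of $L_0$. Divide its field order into 16 intervals, each containing exactly $d/8$ of the coefficients of $1,X,\dots,X^{2d-1}$.

Fix an accepting run for each of the $q^d$ traces in $L_0$. A run evaluates $m+1$ SPPs. Record the entry node of each interval in each evaluation. There are at most $S^{16(m+1)}$ records, so two distinct traces $\tau(x),\tau(y)\in L_0$ have the same record. Their exit nodes also agree, because each exit node is the next entry node or $\top$.

Choose an interval $I$ on which $x$ and $y$ differ. Form the trace that equals $\tau(y)$ on the fields of $I$ and $\tau(x)$ elsewhere. By Lemma 2.1(b), $H$ accepts it along the state sequence used for $\tau(x)$.

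Let $z$ be its first packet. Then $z-x$ is nonzero, has degree less than $2d$, and has at most $d/8$ nonzero coefficients. By Lemma 3.3, $g\nmid z$. Hence $H$ accepts a trace outside $L_0$. ∎

### A.3 Majority Learning Correctness

*Proof of Lemma 4.1.* A state is a tuple $z$ whose $i$th entry is a state of $M_i$ or the mark "dropped", with at most $t$ entries dropped. The start state is the tuple of start states.

Transitions lead only to tuples $z'$ in which the dropped entries of $z$ remain dropped. The transition from $z$ to $z'$ accepts a pair when:

- $\delta_i(z_i,z_i')$ accepts it for every $i$ not dropped in $z'$; and
- $\mathsf{dom}_i(z_i)$ rejects it for every newly dropped $i$.

A pair determines at most one such $z'$, so the automaton is deterministic. The observation at $z$ accepts a pair when $\varepsilon_i(z_i)$ accepts it for at least $t+1$ undropped entries.

This automaton simulates the $M_i$ as long as a majority can still accept. It has at most $(s+1)^{2t+1}$ states. By Lemma 2.2, each label has size $s^{O(t)}$. ∎

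*Proof of Lemma 4.2.* Let $p(w)$ be the fraction of $\mathcal C$ containing $w$, and let $\nu(w)=\min(p(w),1-p(w))$. Then $\sum_w\nu(w)\le\sum_wp(w)\le N$.

Draw $2t+1$ members independently and uniformly. Their majority fails the requirement at $w$ only if $\nu(w)<\eta$ and at least $t+1$ draws take the minority side. For such $w$, this has probability at most
$$\binom{2t+1}{t+1}\nu(w)^{t+1}\le(4\eta)^t\nu(w).$$
Summing over $w$ gives at most $(4\eta)^tN=(4/5)^t<1$. ∎

*Proof of Corollary 4.4.* The assumption on $s$ gives $\log(s/n)=\Omega(\log s)$ and $s\log(s|\mathsf{Pk}|)=s^{O(1)}$.

(a) The lower bound is Theorem 3.6 with $S=s^t$. For the upper bound, apply Theorem 4.3 with a parameter $t'=\Theta(t)$ small enough that its conjectures have size at most $s^t$. The factor $s^{O(1)}$ is absorbed because $n/t\ge\log s$.

(b) For the upper bound, take $t=\lceil\sqrt{n/\log s}\,\rceil$ in Theorem 4.3. For the lower bound, suppose cost $K$ suffices on every such packet space. If $K>2^{n/C}$, then $\log K\ge\sqrt{n\log s/C}$. Otherwise apply Theorem 3.6 with $Q=K$ and $S=\max(K,s)$. If $K\ge s$, it gives $\log^2K=\Omega(n\log s)$. If $K<s$, it gives $\log K=\Omega(n)$, which is stronger. ∎

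### A.4 Learning with Few States

*Proof of Lemma 5.1.* The SPP for a hop first reads the clock and permutation. When a register is rewritten, the output hint names both pointers before the array is read. The SPP remembers the two relevant array entries, compares them under $\pi$, and then checks the pointers against the hint. It tracks the filtering rule with one more bit. It remembers $O(\log d)$ bits in total, so its size is $d^{O(1)}$. The same holds with the ingress and egress tests.

Choose the $m$ rules independently and uniformly. No rule drops a good trace. A fixed bad trace matches the rule of each round with probability at least $(d|D|)^{-2}$. It therefore survives with probability at most $\exp(-m/(d|D|)^2)=e^{-d}$. All other traces are always rejected. ∎

*Proof of Lemma 5.2.* Let $S$ be the size of $H$. We first construct a lock for any set of at most $E$ entry nodes of an array.

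Classify each $x\in D^d$ by the exit nodes reached from these entry nodes when the array holds $x$ and is unmodified. There are at most $S^E$ classes. Some class therefore has at least $|D|^d/S^E>(|D|-1)^d$ members. At some position $u$, the members of this class take every value in $D$. Choose $x^a$ in the class with $x^a[u]=a$. By Lemma 2.1(a), an evaluation that enters through one of the given nodes and leaves the array unmodified gives the same result for every $x^a$.

We choose the locks for register 1 first. In hops 3 and 4 of round $j$, that register is unmodified and its hint is blank. The fields before $\mathsf{array}_1$ are thus determined by the hop and by $\pi$. Over all transitions of $H$, this gives at most $2r^2|D|!$ entry nodes. For $j=m$, the final observations add at most $r$ more. Choose $\Lambda^1_j$ for these nodes, and choose $\Lambda^1_0$ arbitrarily. This proves (b).

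Now consider hops 1 and 2 of round $j$. Register 2 is unmodified and its hint is blank. The locks for register 1 are already fixed, so the fields before $\mathsf{array}_2$ are determined by the hop, by $\pi$, and by $a$. This gives at most $2r^2|D|\cdot|D|!$ entry nodes. Choose $\Lambda^2_{j-1}$ for these nodes, and choose $\Lambda^2_m$ arbitrarily. This proves (a). ∎

*Proof of Lemma 5.3.* Let $P_j$ be the graph on $D$ whose edges are the pairs $\{a_j,b_j\}$ obtainable from some $a_0\ne b_0$ and $\pi_1,\dots,\pi_j$ satisfying the first $j$ equations. We show by induction that $P_j$ has a clique of size $\rho+1$. The graph $P_0$ is complete.

Let $K$ be such a clique in $P_{j-1}$, and let $W\subseteq D$ be any set of size $\rho+1$. Choose $\pi$ with $\pi(K)=W$. Two distinct elements of $K$ have the same value under $h_{j,\pi}$. They are adjacent in $P_{j-1}$, so their images are adjacent in $P_j$. Thus $P_j$ has no independent set of size $\rho+1$.

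Every graph on at least $\binom{2\rho}{\rho}$ vertices has a clique or an independent set of size $\rho+1$ [10]. Since $|D|=4^\rho$, the graph $P_j$ has the required clique. Any edge of $P_m$ now proves the lemma. ∎

### A.5 Learning with Traceroute

*Proof of Theorem 6.1(a).* A *fact* states that one of $\delta(\sigma_0,\sigma_1)$, $\delta(\sigma_1,\sigma_1)$, and $\varepsilon(\sigma_0)$ accepts a given pair. Regard each transparent network of size at most $s$ as its set of true facts. Apply Lemma 4.2 to the remaining candidates with $N=3|\mathsf{Pk}|^2$. Conjecture the two-state automaton $H$ with the majority facts and $\varepsilon(\sigma_1)=\top$. By Lemma 2.2 it has size $s^{O(t)}$.

Every counterexample yields a fact on which $H$ is wrong. A positive counterexample uses only true facts, and $H$ lacks one of them. A negative counterexample with two packets uses a single fact, which must be false.

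Any other negative counterexample has the form $\alpha_0\cdots\alpha_j\alpha_j$ with $j\ge1$ and uses one fact per hop. For $i\ge1$, the target accepts $\alpha_0\cdots\alpha_i\alpha_i$ exactly when the first $i$ facts are true. Binary search over the at most $N$ hops at which a new fact appears finds the first false one. This takes $O(\log|\mathsf{Pk}|)$ membership queries.

Remove the candidates that agree with $H$ on the fact found. This removes at least an $N^{-1/t}/5$ fraction and keeps the target. The bound follows as in Theorem 4.3. ∎

*Proof of Theorem 6.1(b).* Take $V=\mathbb F_q$ and parameters $d,m\ge1$. A packet has a binary clock followed by $r$ *regions* of $m$ *blocks* each. A block consists of $x\in\mathbb F_q^d$, then $y\in\mathbb F_q^d$, then a flag. Ingress packets have clock and flags zero. Each hop increments the clock, and there are $d+2$ hops:

- Hop $j\le d$ sets the flag of every block with $x_j\ne y_j$.
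- Hop $d+1$ drops the packet unless the flags agree within each region. It then clears all flags.
- Hop $d+2$ sets the last flag of a region if $\lambda_B(x-y)\ne0$ for some block $B$ in that region.

Here the $\lambda_B$ are independent uniform linear functionals. There are at most $5rmd$ fields. Each of the first $d+1$ hops has size $O(rmq^2)$, and the last has size $O(rmdq^2)$. The clock adds $O(d)$, so the network has size $O(rmdq^2)$.

The decoy is the same transparent network, except that its last hop sets a region's flag exactly when that region's blocks have $x\ne y$. On a given trace, the target can disagree only if all $m$ functionals vanish in some such region. This is therefore an $rq^{-m}$-decoy.

Put $E=2^r(r^2+r)$. Suppose $H$ has at most $r$ states, has size at most $S$ with $S^E<q^d$, and accepts every decoy trace. Consider its transitions on the last hop and its observations on the final pair, for each vector $c\in\{0,1\}^r$ of final flags. There are at most $E$ such cases.

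Going through the blocks in field order, we choose two versions of each block that none of these evaluations can distinguish. By induction, the entry node of the next $x$ depends only on the case, and not on the versions used for earlier blocks. Since $S^E<q^d$, there are $x\ne x'$ with the same exit node in every case. Use $(x,x)$ as the equal version and $(x',x)$ as the unequal version. Lemma 2.1(a) applies to them.

For $c\in\{0,1\}^r$, let $\tau_c$ be the full-length decoy trace that uses the unequal versions exactly in the regions with $c_i=1$. Since $2^r>r$, two traces $\tau_c$ and $\tau_{c'}$ with $c\ne c'$ reach the same state before the last hop. Replace the final flags of $\tau_c$ by $c'$. Its last transition and observation then behave as they do on $\tau_{c'}$, so $H$ accepts it. This trace is not in the decoy. Lemma 3.2 gives $Q\ge q^m/(2r)$.

Finally, let $q$ be the largest prime with $c_1nq^2\le s$, for a suitable constant $c_1$. Set
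$$d=\left\lfloor\frac{E\log S}{\log q}\right\rfloor+1,\qquad m=\left\lfloor\frac{n}{5rd\log q}\right\rfloor .$$
Then $S^E<q^d$, the networks have size at most $s$, and $|\mathsf{Pk}|\le2^n$. We also have $d\log q\le(E+1)\log S$. For large $C$, it follows that $m\ge n/(10r(E+1)\log S)$, that $q\ge(s/n)^{1/4}$, and that $Q\ge q^{m/2}$. Hence $\log Q\cdot\log S\ge n\log(s/n)/C$. ∎
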